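# The Effective Number of Varied Objectives: Dimension-Free Regret Bounds for Every Set of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning with varied objectives* (LVO), a learner is shown a weight vector over $d$ sub-objectives, chooses an action, and observes one noisy value of the weighted loss. The sub-objective losses are fixed, unknown and bounded. The original regret bounds for LVO grow polynomially with $d$, whichever weights occur. We show that, for every set $W$ of weights, the difficulty is governed by an *effective number of objectives* $D_\tau(W)$, defined by the $\ell_1$ geometry of $W$.

When the actions form an $m$-dimensional ellipsoid and the losses are affine in the action, the minimax regret over $T\ge m^2$ rounds is $m\sqrt{T D_{T/m^2}(W)}$, up to a factor $O(\log^{3/2}T)$. With $2\le K\le T$ unrelated actions, it lies between $K^{1/2}\sqrt{TD_{T/K}(W)}$ and $K^{3/4}\sqrt{TD_{T/K}(W)}$, up to logarithms in $T$. Each exponent of $K$ is attained by some weight sets.

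The lower bounds use i.i.d. weights, while the upper bounds allow an adversary who knows the losses and sees the past. No bound depends on $d$, and the algorithms are not told $W$. They run in polynomial time for ellipsoids and, with $K$ in place of $K^{3/4}$, for finite action sets. The main tool is a deterministic online map that turns any stream of weights into Euclidean features whose complexity is controlled by $D_\tau$.

**Keywords:** learning with varied objectives, online decision making, objective reduction, minimax regret, fat-shattering dimension

## 1 Introduction

A system deployed in an open environment must serve requirements that keep changing [26]. A computing service, for example, can be scored separately on thousands of workload types, and each customer cares about a different mixture of these scores. The mixtures usually have structure. Some customers blend a few standard profiles, some drift slowly, and others spread their interest widely. The provider does not know this structure beforehand and cannot control the order of the requests.

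Ma, Zhang, Ding and Zhou [20] formalized this situation as learning with varied objectives. Their VaRons algorithm competes with the best of $K$ actions for each arriving weight, and has regret $\tilde O(K\sqrt{dT})$. Their optimality argument uses a weight that never changes. It justifies the factor $\sqrt T$, but leaves open how the cost depends on the way the objective varies.

Linear contextual bandit methods improve the dependence on $K$ [9, 18], but their worst-case bounds are vacuous once $d\ge T$. Non-stationary methods [5] avoid $d$ by charging for every movement of the weight, even a return to a familiar one. General reductions to regression use classical complexity measures for i.i.d. contexts [25] and sequential ones for adversarial contexts [15]. For general function classes, the first can be finite while the second is infinite [10, 24]. We are therefore led to ask:

*Which property of a family of objectives determines the cost of serving it, and is adversarial variation within the family more costly than random variation?*

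We answer this for every weight set. The property is the number of weights in the set that are independent in the $\ell_1$ norm, at the resolution permitted by the horizon. For a bounded number of actions, and for affine losses on an ellipsoid of any dimension, this number determines the minimax regret up to $O(\log^{3/2}T)$. In these cases adversarial variation costs at most that factor more than the hardest i.i.d. variation. A polynomial-time algorithm attains the rate without knowing the set. For growing $K$, the same number determines the regret within a factor $\tilde O(K^{1/4})$, and both ends of this range occur. Table 1 summarizes the bounds.

**Table 1: Regret up to logarithmic factors.** Our results assume $2\le K\le T$ or $m^2\le T$, respectively. For [9, 18] we show the rates in dimension $dK$.

| Actions | Result | Weights | Regret | Polynomial time |
|---|---|---|---|---|
| $K$ actions | VaRons [20] | arbitrary | $K\sqrt{dT}$ | yes |
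| | SupLinUCB [9] | oblivious | $\sqrt{KdT}$ | yes |
| | Repair-IX [18] | adaptive | $K^{3/4}\sqrt{dT}$ | no |
| | **Theorem 3.2(a)** | adaptive, in $W$ | $K\sqrt{TD_{T/K}(W)}$ | yes |
| | **Theorem 3.2(b)** | adaptive, in $W$ | $K^{3/4}\sqrt{TD_{T/K}(W)}$ | no |
| | **Theorem 3.3** | i.i.d., in $W$ | at least $\sqrt{KTD_{T/K}(W)}$ | – |
| $m$ features | ConVaRons [20] | arbitrary | $\sqrt{dmKT}$ | yes |
| Ellipsoid | **Theorem 3.4** | adaptive, in $W$ | $m\sqrt{TD_{T/m^2}(W)}$ | yes |
| | **Theorem 3.4** | i.i.d., in $W$ | at least $m\sqrt{TD_{T/m^2}(W)}$ | – |

All our upper bounds rest on *online objective reduction* (Theorem 3.1). This procedure keeps some past weights as anchors and learns a measure on the sub-objectives. It writes each new weight as a combination of anchors, a part that is spread out relative to the measure, and a small remainder. When no such decomposition is found, a dual certificate shows how to enlarge the measure. We prove that many such failures force many independent weights among those already seen. Once the reduction is available, established exploration rules complete the algorithms.

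## 2 Problem Formulation

This section gives the protocol, the complexity measure and the main difficulties.

**The LVO problem.** Each action $a\in\mathcal A$ has a fixed unknown loss vector $L(a)\in[0,1]^d$. The horizon $T\ge2$ is known. In round $t$:

1. The environment reveals a weight $w_t$ in the probability simplex $\Delta_{d-1}$.
2. The learner chooses $a_t\in\mathcal A$, possibly at random.
3. The learner observes $y_t\in[0,1]$, whose conditional mean is $\ell_t(a_t)=w_t^\top L(a_t)$.

An *adaptive* environment may choose $w_t$ using $L$ and all earlier weights, actions and feedback. We write $W_T=\{w_1,\dots,w_T\}$ for the set of weights that occur.

**Performance measures.** The regret is
$$\bar{\mathcal R}_T=\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(a_t^*)\big),\qquad a_t^*\in\arg\min_a\ell_t(a).$$
For a nonempty $W\subseteq\Delta_{d-1}$, let $\mathfrak R^{\rm ad}(W)$ be the minimax regret against adaptive environments with weights in $W$. Let $\mathfrak R^{\rm iid}(W)$ be the minimax regret when the weights are i.i.d. from a worst-case distribution on $W$. The learner may know $W$ in both definitions, and $\mathfrak R^{\rm iid}(W)\le\mathfrak R^{\rm ad}(W)$.

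Throughout, $c$ and $C$ denote positive absolute constants, and $\|v\|_A^2=v^\top Av$.

**The effective number of objectives.** Call weights $b_1,\dots,b_n$ *$\alpha$-independent* if
$$\Big\|\sum_j z_jb_j\Big\|_1\ge\alpha\|z\|_1\qquad\text{for all }z\in\mathbb R^n.$$
By comparing support functions, this is equivalent to
$$[-\alpha,\alpha]^n\subseteq\big\{(b_j^\top l)_{j\le n}:\|l\|_\infty\le1\big\}.\tag{1}$$
Thus the losses of an action under these $n$ objectives can be perturbed separately, each by an amount of order $\alpha$.

Let $\operatorname{fat}(W,\alpha)$ be the largest size of an $\alpha$-independent subset of $W$. This is the classical, non-sequential fat-shattering dimension of the functions $w\mapsto w^\top l$ on $W$, with $\|l\|_\infty\le1$. For $\tau\ge1$, define
$$D_\tau(W)=\sup_{0<\alpha\le1}\min\{\operatorname{fat}(W,\alpha),\ \alpha^2\tau\}.\tag{2}$$
The term $\alpha^2\tau$ is roughly the number of means that $\tau$ samples can estimate to accuracy $\alpha$. The quantity $D_\tau(W)$ is monotone in $W$ and satisfies $1\le D_\tau(W)\le\min\{d,\tau\}$.

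**Challenges.**

- **Order.** Definition (2) ignores the order of arrival, which an adaptive environment can exploit.
- **Unknown geometry.** A set with small $D_\tau$ can span all of $\mathbb R^d$. A suitable regularizer depends on the set and must be learned as the weights arrive.
- **No dependence on $d$.** Multiplicative updates over sub-objectives normally cost $\log d$. Even this is too much for the family in Theorem 3.3(b), where $\log d$ is of order $\sqrt T$.

## 3 Our approaches

We first present the reduction, and then apply it to finite and to ellipsoidal action sets. The proofs are in Appendix A.

### 3.1 Online objective reduction

Fix a resolution $\epsilon$. The procedure stores a matrix $B$ whose columns are the anchors, and a positive vector $\lambda\in\mathbb R^d$. Put $\Lambda=\operatorname{diag}(\lambda)$. Given $w_t$, it seeks a *decomposition*
$$w_t=Bc_t+u_t+r_t,\qquad\|c_t\|_2\le1,\quad\|u_t\|_{\Lambda^{-1}}\le\epsilon,\quad\|r_t\|_1\le\epsilon,\tag{3}$$
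or a *certificate* $v$ with
$$w_t^\top v\ge\epsilon/2,\qquad\|B^\top v\|_2\le\epsilon,\quad\|v\|_\Lambda\le1,\quad\|v\|_\infty\le1.\tag{4}$$

At least one of these exists. The vectors of the form (3) make up a convex body with support function
$$S(v)=\|B^\top v\|_2+\epsilon\|v\|_\Lambda+\epsilon\|v\|_\infty .$$
If $w_t$ lies outside this body, separation gives $v$ with $w_t^\top v>S(v)=\epsilon$.

The gauge of the body at $w_t$ is the value of a second-order cone program. A primal–dual solution accurate to a factor of two supplies (3) or (4), so this step takes polynomial time. For $\epsilon=1$ we always use the decomposition $r_t=w_t$.

> **Algorithm 1: Online objective reduction**
>
> **Require:** resolution $\epsilon$. Start with no anchors and $\lambda=\mathbf 1/d$. For each arriving $w_t$:
>
> 1. Record $\Lambda_t=\operatorname{diag}(\lambda)$. Find a decomposition (3) or a certificate (4).
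> 2. If a certificate $v$ was returned, append $w_t$ to $B$ and update
> $$\lambda_i\leftarrow\lambda_i(1+v_i^2)+w_{t,i}\qquad\text{for all }i.$$
> In this case let $c_t$ be the unit vector selecting the new anchor, and let $u_t=r_t=0$.
> 3. Extend a Cholesky factorization to obtain $h_t\in\mathbb R^T$ with $h_s^\top h_t=u_s^\top\Lambda_t^{-1}u_t$ for all $s\le t$.
> 4. Output $\phi_t=(c_t,h_t)$.

The vectors $c_t$ are padded with zeros as anchors are added. Lemma A.1 shows that step 3 is always possible. Features already issued are never revised, although $\lambda$ keeps changing.

**Theorem 3.1.** *There is an absolute constant $C_0\ge2$ such that the following holds with $H=C_0\log T$. Run Algorithm 1 with $\epsilon\in[T^{-1/2},1]$ on any sequence of at most $T$ weights. Let $W$ be the set of these weights and $N$ the final number of anchors.*

*(i) Every round has $\|c_t\|_2\le1$, $\|h_t\|_2\le\epsilon$ and $\|r_t\|_1\le\epsilon$.*

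*(ii) For every $m\ge1$ and every $\Theta\in\mathbb R^{d\times m}$ whose rows have Euclidean norm at most one, there is a matrix $Z$ with*
$$\|Z\|_F^2\le3N+1,\qquad Z^\top\phi_t=\Theta^\top(w_t-r_t)\quad\text{for all }t.$$

*(iii) $N\le H\operatorname{fat}(W,\epsilon/H)$.*

Up to error $\epsilon$, every bounded loss therefore becomes a linear model with $N$ principal features and a Euclidean tail of length at most $\epsilon$. Part (iii) is the central point. It bounds $N$ by a quantity that depends on neither the order of the weights nor $d$.

**Choosing the resolution.** Given $\tau\in[1,T]$, we work in phases with budgets $n=1,2,4,\dots$. Phase $n$ runs a fresh copy of Algorithm 1 at resolution
$$\epsilon=\min\{1,\sqrt{n/\tau}\}.\tag{5}$$
If a weight would become anchor number $n+1$, the phase ends before any action is taken. That weight then opens the next phase. All estimates are reset between phases.

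**Estimation.** We use ridge regression on the features. A *regressor of scale $\sigma$* starts from $A=\sigma^2I$ and $\hat Z=0$, and predicts $\hat Z^\top\phi_t$. On receiving a response $Y_t$, it updates
$$A\leftarrow A+\phi_t\phi_t^\top,\qquad\text{then}\qquad\hat Z\leftarrow\hat Z+A^{-1}\phi_t\,(Y_t-\hat Z^\top\phi_t)^\top.\tag{6}$$
We write $\Gamma=6+\log(1+T)$.

### 3.2 LVO with finitely many actions

Algorithm 2 applies to the reduced features the sampling rule used in VaRons [2, 15, 20].

> **Algorithm 2: Finite action sets**
>
> Use the phases (5) with $\tau=T/K$. In phase $n$, set $\gamma=\sqrt{T/(n\Gamma)}$ and keep one regressor of scale $1$ per action. In each round:
>
> 1. Obtain $\phi_t$ and the predictions $\hat\ell_t(a)$.
> 2. Draw $a_t$ from $p_t(a)=1/[\gamma(\hat\ell_t(a)+\nu)]$, where $\nu>-\min_a\hat\ell_t(a)$ normalizes $p_t$.
> 3. Update the regressor of $a_t$ with response $y_t$.

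**Theorem 3.2.** *Let $2\le K\le T$. The following bounds hold for every $d$ and every adaptive environment.*

*(a) Algorithm 2 runs in time polynomial in $d,K,T$ and has*
$$\bar{\mathcal R}_T\le C\,K\log^{3/2}T\cdot\mathbb E\sqrt{T\,D_{T/K}(W_T)}.$$

*(b) There is a strategy, not computationally efficient, that also needs no prior knowledge of the weights and has*
$$\bar{\mathcal R}_T\le C\,K^{3/4}\log^{2}T\cdot\mathbb E\sqrt{T\,D_{T/K}(W_T)}.$$

Part (b) runs the repair method of Jin [18] on the features of Theorem 3.1.

For the lower bounds, let $W^{\rm sm}_d$ be the set of softmax weights $w_i\propto e^{z_i}$ with $z\in[-1,1]^d$.

**Theorem 3.3.** *Let $2\le K\le T$.*

*(a) Every nonempty $W\subseteq\Delta_{d-1}$ satisfies $\mathfrak R^{\rm iid}(W)\ge\frac1{24}\sqrt{KT\,D_{T/K}(W)}$.*

*(b) If $\sqrt T\ge3K\log(8K)$ and $d=2^{\lceil\sqrt T\rceil}$, then*
$$\mathfrak R^{\rm iid}(W_d^{\rm sm})\ge c\sqrt K\,T^{3/4}\ge\frac ce\,K^{3/4}\sqrt{T\,D_{T/K}(W_d^{\rm sm})}.$$

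**Remark 1 (Minimax optimality).** For bounded $K$, Algorithm 2 is minimax optimal up to $O(\log^{3/2}T)$ on all weight sets simultaneously.

For growing $K$, neither exponent can be improved in a bound valid for every $W$. Theorem 3.3(b) shows that $3/4$ is needed in the upper bound. A single weight gives an ordinary $K$-armed bandit, where the exponent $1/2$ is attained.

### 3.3 The contextual variant of LVO

In the contextual variant of [20], an action is a vector of settings on which each sub-objective depends linearly. We treat a continuum of settings that fills a known ellipsoid, and we allow a constant feature. After an affine change of coordinates,
$$\mathcal A=\{a\in\mathbb R^m:\|a\|_2\le1\},\qquad L(a)=\theta_0+\Theta a\in[0,1]^d\quad\text{for all }a\in\mathcal A.\tag{7}$$
Both $\theta_0$ and $\Theta$ are unknown. The range condition forces each row of $\Theta$ to have norm at most $1/2$.

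The learner estimates the gradient $g_t=\Theta^\top w_t$. It explores along random coordinate directions, as in [8], and does so less often when the estimated gradient is large.

> **Algorithm 3: Ellipsoidal action sets**
>
> Use the phases (5) with $\tau=T/m^2$. In phase $n$, set $\eta=m\sqrt{n\Gamma/T}$ and keep one regressor of scale $m$ with $m$ outputs. In each round:
>
> 1. Obtain $\phi_t$ and the prediction $\hat g_t$. Set $p_t=\eta/(\eta+\|\hat g_t\|_2)$.
> 2. With probability $p_t$, draw $a_t$ uniformly from $\{\pm e_1,\dots,\pm e_m\}$ and update the regressor with $Y_t=m\,y_ta_t$.
> 3. Otherwise play $a_t=-\hat g_t/\|\hat g_t\|_2$ and make no update.

**Theorem 3.4.** *Assume model (7) and $T\ge m^2$. Algorithm 3 runs in time polynomial in $d,m,T$. Against every adaptive environment it has*
$$\bar{\mathcal R}_T\le C\,m\log^{3/2}T\cdot\mathbb E\sqrt{T\,D_{T/m^2}(W_T)}.$$
*Moreover, every nonempty $W\subseteq\Delta_{d-1}$ satisfies*
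$$\frac m{56}\sqrt{T\,D_{T/m^2}(W)}\ \le\ \mathfrak R^{\rm iid}(W)\ \le\ \mathfrak R^{\rm ad}(W)\ \le\ C\,m\log^{3/2}T\,\sqrt{T\,D_{T/m^2}(W)}.$$

**Remark 2 (Minimax optimality).** Theorem 3.4 is tight jointly in $W$, $m$ and $T$, up to $O(\log^{3/2}T)$.

Our lower bounds remain valid if the whole weight sequence is announced in advance. They also hold when the independent weights are presented in consecutive blocks of nearly equal length, in any order. Starting from any sequence, we can select independent weights from it and keep their original order. This increases neither the path length nor the number of switches. The optimality statements therefore extend to classes of sequences defined by a budget on either quantity.

## 4 Examples

We now evaluate the effective number of objectives for several kinds of variation. The algorithms need not know which kind they face.

**Proposition 4.1.** *Let $\tau\ge1$.*

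*(a) If $W$ spans a space of dimension $k$, then $D_\tau(W)\le k$.*

*(b) If $\sum_{t<T}\|w_{t+1}-w_t\|_1\le P$, then $D_\tau(W_T)\le1+(P^2\tau)^{1/3}$.*

*(c) Let $1<q\le2$. Suppose that some positive probability vector $\mu$ satisfies $\sum_i\mu_i(w_i/\mu_i)^q\le Q^q$ for all $w\in W$. Then $D_\tau(W)\le(Q^2\tau)^{q/(3q-2)}$.*

*(d) $D_\tau(W\cup W')\le D_\tau(W)+D_\tau(W')$.*

*Proof.* Part (a) holds because $\alpha$-independent weights are linearly independent.

For (b), such weights are pairwise at least $2\alpha$ apart. Hence $\operatorname{fat}(W_T,\alpha)\le1+P/(2\alpha)$, and the claim follows from (2).

For (c), take $n$ weights that are $\alpha$-independent and average the defining inequality over random signs. This gives
$$\alpha n\le\sum_i\Big(\sum_jb_{j,i}^2\Big)^{1/2}\le\sum_i\mu_i\Big(\sum_j(b_{j,i}/\mu_i)^q\Big)^{1/q}\le Qn^{1/q}.$$
So $\operatorname{fat}(W,\alpha)\le(Q/\alpha)^{q/(q-1)}$, and we balance the two terms in (2).

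For (d), split an independent subset between $W$ and $W'$. ∎

For bounded $K$ and $Q$, cases (a)–(c) give regret
$$\tilde O(\sqrt{kT}),\qquad\tilde O(\sqrt T+P^{1/3}T^{2/3}),\qquad\tilde O\big(T^{(2q-1)/(3q-2)}\big).$$
The second is the familiar variation-budget rate [5]. By (d), streams of different kinds can be interleaved adversarially and without labels, and their bounds add.

The cluster experiment in [20] obtains its weights by a softmax. For logits in $[-1,1]$, part (c) applies with uniform $\mu$, $q=2$ and $Q=e^2$, so
$$D_\tau(W_d^{\rm sm})\le e^2\sqrt\tau.\tag{8}$$
For any number of sub-objectives, Theorems 3.2(b) and 3.4 then give regret $\tilde O(\sqrt K\,T^{3/4})$ and $\tilde O(\sqrt m\,T^{3/4})$, respectively.

## 5 Related work

**Multi-objective and linear contextual bandits.** Scalarized multi-objective bandits were studied in [11], and the LVO model is due to [20]. With finitely many actions, LVO is a linear contextual bandit of dimension $dK$, so the methods of [1, 9] apply.

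Jin [18] determined, up to logarithms, the long-horizon minimax regret for adaptive menus in the Euclidean ball. The factor $K^{1/4}$ in Theorem 3.2(b), and the repair method that yields it, come from that work. Regression reductions for large linear action sets appear in [14]. On the full simplex, our bounds do not improve the polynomial rates of these methods. Our contribution is to determine how regret depends on an arbitrary weight set, and to adapt to that set.

**Classical and sequential complexity.** Online regression is governed by sequential dimensions [17, 24]. Block et al. [6] bound these by classical dimensions on small domains, and obtain classical rates for smoothed adversaries. We make neither assumption.

The closest precedents are diagonal AdaGrad [12] and the ZigZag framework [16]. They bound online regret by empirical Rademacher complexity, and AdaGrad does so for the cube. For weights in the simplex, that complexity is at least of order $\sqrt T$. Inserting it into the reduction of [15] cannot give bandit regret below $T^{3/4}$. Theorem 3.1 compares online and classical complexity at each resolution, which is what faster rates require.

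**Ideas behind the reduction.** Passing from $L_1$ to a Hilbert space by a change of density is classical [21]. Our update of $\lambda$ resembles exponential pricing in online packing [4], and the anchors resemble dictionaries in kernel regression [13]. The term objective reduction comes from multi-objective optimization [7], where it means discarding redundant objectives. The final step of our anchor count uses a theorem of Mendelson and Vershynin [22].

## 6 Conclusion and Future work

For fixed bounded losses, one geometric quantity governs the cost of varied objectives. It determines the minimax regret of every weight set up to logarithms, both for boundedly many actions and for affine losses on an ellipsoid. In these settings one efficient algorithm serves all weight sets, and adversarial arrivals are essentially no harder than worst-case i.i.d. arrivals.

For growing $K$, we have not located each individual weight set between the exponents $1/2$ and $3/4$. Our efficient algorithm has exponent $1$. We also leave open the sharp dependence on $m$ for action sets other than ellipsoids.

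# Supplementary Materials

## A Theoretical Analysis

### A.1 Proof of Theorem 3.1

Let $b_1,\dots,b_N$ be the anchors and $v_1,\dots,v_N$ their certificates. Let $\lambda^j$ be the vector $\lambda$ after $j$ updates. By (4), each update increases $\|\lambda\|_1$ by at most $2$. Hence
$$\|\lambda^j\|_1\le2j+1,\qquad\lambda_i^j\ge\sum_{k\le j}b_{k,i}.\tag{9}$$

The first lemma deals with the features.

**Lemma A.1.** *Step 3 of Algorithm 1 is always possible, and parts (i) and (ii) of Theorem 3.1 hold.*

*Proof.* For $s,s'\le t$, the prescribed inner product is
$$u_s^\top\Lambda_{\max(s,s')}^{-1}u_{s'}=u_s^\top\Lambda_t^{-1}u_{s'}+\sum_{j<t}\mathbf 1\{s\le j\}\mathbf 1\{s'\le j\}\,u_s^\top(\Lambda_j^{-1}-\Lambda_{j+1}^{-1})u_{s'}.\tag{10}$$
The matrices $\Lambda_j$ are nondecreasing, so every term on the right is a positive semidefinite kernel in $(s,s')$. The Cholesky factorization can therefore be extended. Also $\|h_t\|_2=\|u_t\|_{\Lambda_t^{-1}}\le\epsilon$, which with (3) proves (i).

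Let $\Lambda$ be the last matrix $\Lambda_t$, and fix $l\in\mathbb R^d$. For any scalars $z_s$, Cauchy–Schwarz and (10) give
$$\Big|\sum_sz_su_s^\top l\Big|\le\|l\|_\Lambda\Big\|\sum_sz_su_s\Big\|_{\Lambda^{-1}}\le\|l\|_\Lambda\Big\|\sum_sz_sh_s\Big\|_2.$$
Thus $h_s\mapsto u_s^\top l$ extends to a linear functional, represented by a vector $x$ with $\|x\|_2\le\|l\|_\Lambda$. The inner product of $(B^\top l,x)$ with $\phi_t$ is then $(w_t-r_t)^\top l$.

Applying this to each column of $\Theta$ defines $Z$. If $\Theta_i$ denotes row $i$, then
$$\|Z\|_F^2\le\sum_j\|\Theta^\top b_j\|_2^2+\sum_i\Lambda_{ii}\|\Theta_i\|_2^2\le N+(2N+1).\qquad∎$$

For part (iii), assume $N\ge1$. The next lemma discards each coordinate of a certificate at which $\lambda$ was still far below its final value. This is the step that removes the dependence on $d$.

**Lemma A.2.** *Let $V=1+\log_2(12N/\epsilon)$. There are vectors $\tilde v_1,\dots,\tilde v_N$ with $\sum_j\tilde v_{j,i}^2\le V$ for every $i$, such that the matrix $M_{kj}=4b_k^\top\tilde v_j/\epsilon$ satisfies*
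$$M_{jj}\ge1,\qquad\sum_{k<j}M_{kj}^2\le25\qquad\text{for all }j.\tag{11}$$

*Proof.* Put $\vartheta=\epsilon/(12N)$ and $\tilde v_{j,i}=v_{j,i}\mathbf 1\{\lambda_i^j\ge\vartheta\lambda_i^N\}$.

Fix $i$, and let $j_0\ge1$ be the first index at which the indicator equals one. The update rule gives
$$\prod_{j>j_0}(1+v_{j,i}^2)\le\lambda_i^N/\lambda_i^{j_0}\le1/\vartheta.$$
Since $x\le\log_2(1+x)$ on $[0,1]$ and $v_{j_0,i}^2\le1$, we obtain $\sum_j\tilde v_{j,i}^2\le V$.

By (9) and $\|v_j\|_\infty\le1$,
$$\sum_{k\le j}|b_k^\top(v_j-\tilde v_j)|\le\sum_{i:\ \lambda_i^j<\vartheta\lambda_i^N}\lambda_i^j\le3N\vartheta=\epsilon/4.$$
Together with (4), this gives $b_j^\top\tilde v_j\ge\epsilon/4$ and $\big(\sum_{k<j}(b_k^\top\tilde v_j)^2\big)^{1/2}\le5\epsilon/4$. ∎

Condition (11) says nothing about the entries below the diagonal, which involve anchors that arrive after the certificate. It nevertheless forces a Gaussian image under $M$ to spread out.

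**Lemma A.3.** *If $M$ satisfies (11) and $\zeta\sim\mathcal N(0,I_N)$, then for every $y\in\mathbb R^N$,*
$$\mathbb P\big(\|M\zeta-y\|_2\le\sqrt N/8\big)\le e^{-N/100}.$$

*Proof.* The matrix $I+MM^\top$ is the Gram matrix of the vectors $(e_j,M_{j\cdot})$. Consider the squared distance of the $j$th vector from the span of its predecessors. Keeping only column $j$ of $M$ shows that it is at least
$$1+\min_z\Big\{\|z\|_2^2+\Big(M_{jj}-\sum_{k<j}z_kM_{kj}\Big)^2\Big\}=1+\frac{M_{jj}^2}{1+\sum_{k<j}M_{kj}^2}\ge\frac{27}{26}.$$
Hence $\det(I+MM^\top)\ge(27/26)^N$.

A Gaussian integral gives $\mathbb E\,e^{-\|M\zeta-y\|_2^2/2}\le\det(I+MM^\top)^{-1/2}$. By Markov's inequality, the probability in the statement is at most $e^{N/128}(26/27)^{N/2}\le e^{-N/100}$. ∎

We now state the published result that we need. For $F\subseteq\mathbb R^N$, a set $J$ of coordinates is *$\delta$-shattered* if there is a level vector $\nu\in\mathbb R^J$ with the following property. For every $J'\subseteq J$, some $f\in F$ has $f\le\nu$ on $J'$ and $f\ge\nu+\delta$ on $J\setminus J'$. Let $\operatorname{vc}(F,\delta)$ be the largest size of such a set.

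**Lemma A.4 (Mendelson and Vershynin [22, Theorem 1]).** *There are absolute constants $C_1>0$ and $0<c_1\le1$ such that, for $0<\rho<1$, every $F\subseteq[-1,1]^N$ can be covered by at most $(2/\rho)^{C_1\operatorname{vc}(F,c_1\rho)}$ Euclidean balls of radius $\rho\sqrt N$.*

*Proof of Theorem 3.1.* Only (iii) remains. Let
$$F=\{B^\top l:\|l\|_\infty\le1\}\subseteq[-1,1]^N.$$
Suppose $J$ is $\delta$-shattered. Taking half the difference of the vectors that realize complementary patterns shows that $F$ realizes every sign pattern on $J$ with margin $\delta/2$. So the anchors indexed by $J$ are $(\delta/2)$-independent, and
$$\operatorname{vc}(F,\delta)\le\operatorname{fat}(W,\delta/2).\tag{12}$$

Put $z=\sum_j\zeta_j\tilde v_j$, so that $M\zeta=(4/\epsilon)B^\top z$. Each $z_i$ is a centered Gaussian with variance at most $V$. Let $\bar z$ be $z$ with each coordinate clipped to $[-R,R]$, where
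$$R^2=2V\log(2^{13}V/\epsilon^2).$$
A standard Gaussian $G$ satisfies $\mathbb E(|G|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. Therefore
$$\mathbb E(z_i-\bar z_i)^2\le Ve^{-R^2/(2V)}=2^{-13}\epsilon^2.$$
Each anchor is a probability vector, so Jensen's inequality gives
$$\mathbb E\big\|M\zeta-(4/\epsilon)B^\top\bar z\big\|_2^2\le N/512.$$
With probability at least $1/2$, the vector $M\zeta$ is thus within $\sqrt N/16$ of $(4R/\epsilon)F$.

Take $\rho=\epsilon/(64R)$ and cover $F$ by balls of radius $\rho\sqrt N$. With probability at least $1/2$, the vector $M\zeta$ is within $\sqrt N/8$ of one of the centers scaled by $4R/\epsilon$. By Lemma A.3, the cover has at least $\frac12e^{N/100}$ balls. Lemma A.4 and (12) now give
$$\frac N{100}\le\log2+C_1\operatorname{fat}(W,c_1\rho/2)\log(2/\rho).$$
Since $N\le T$ and $\epsilon\ge T^{-1/2}$, each of $V$, $R$ and $\log(2/\rho)$ is $O(\log T)$. Also $\operatorname{fat}(W,\alpha)\ge1$ for $\alpha\le1$. Part (iii) follows for a large enough $C_0$. ∎

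### A.2 Phases and regression

The next two lemmas are shared by all the upper bounds.

**Lemma A.5.** *On every run, the budgets of the phases that are started satisfy $\sum_n\sqrt n\le5H\sqrt{D_\tau(W_T)}$.*

*Proof.* Suppose phase $n$ is abandoned. Then its resolution is $\epsilon=\sqrt{n/\tau}<1$, and its weights, including the one that ends it, produce $n+1$ anchors. Theorem 3.1 gives $\operatorname{fat}(W_T,\epsilon/H)\ge n/H$. Taking $\alpha=\epsilon/H$ in (2) yields $D_\tau(W_T)\ge n/H^2$.

The last budget is therefore at most $2H^2D_\tau(W_T)$. This also holds if that budget is $1$. Summing a geometric series finishes the proof. ∎

Suppose that each phase $n$ has expected regret at most $U\sqrt n$, conditionally on the history at its start. Lemma A.5 then gives
$$\bar{\mathcal R}_T\le5HU\,\mathbb E\sqrt{D_\tau(W_T)}.\tag{13}$$
For the upper bounds we may thus fix one phase and condition on its start. Whether round $t$ belongs to the phase is known before $a_t$ is drawn.

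Fix $\Theta$ with rows of norm at most one, and put $g_t=\Theta^\top w_t$. Let $Z$ be given by Theorem 3.1 for this phase, so that $\|Z\|_F^2\le4n$.

Consider a regressor of scale $\sigma\ge1$ that is updated on a set $\mathcal I$ of rounds. Assume that $\|Y_t\|_2\le\sigma$, and that $Y_t$ has mean $g_t$ given the past, $w_t$ and the event $t\in\mathcal I$. Define
$$\Psi=\operatorname{tr}\big[(Z-\hat Z)^\top A(Z-\hat Z)\big].$$
We also allow *repairs*. These are changes of $\hat Z$ that decrease $\Psi$ and are determined by $\Theta$, the past and the current weight. Let $G\ge0$ be the total decrease they cause.

Write $\hat g_t=\hat Z^\top\phi_t$ and $s_t=\|\phi_t\|_{A^{-1}}$. Both are evaluated after any repairs in round $t$ and before the update (6).

**Lemma A.6.** *In this setting,*
$$\frac13\sum_{t\in\mathcal I}s_t^2\le\sum_{t\in\mathcal I}\frac{s_t^2}{1+s_t^2}\le n\log(1+T)+\frac{\epsilon^2|\mathcal I|}{\sigma^2},\tag{14}$$
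$$\mathbb E\Big[G+\frac13\sum_{t\in\mathcal I}\|\hat g_t-g_t\|_2^2\Big]\le\sigma^2n\big(4+\log(1+T)\big)+2\epsilon^2\,\mathbb E|\mathcal I|.\tag{15}$$

*Proof.* We have $s_t^2\le\|\phi_t\|_2^2\le2$, which gives the first inequality in (14). The middle sum is at most
$$\sum_{t\in\mathcal I}\log(1+s_t^2)=\log\det\Big(I+\sigma^{-2}\sum_{t\in\mathcal I}\phi_t\phi_t^\top\Big).$$
Fischer's inequality bounds this by the sum of the log-determinants of the two diagonal blocks. The $c$-block has dimension at most $n$ and contributes at most $n\log(1+T)$. The $h$-block contributes at most $\sigma^{-2}\sum_{t\in\mathcal I}\|h_t\|_2^2$. This proves (14).

Completing the square shows that an update (6) changes $\Psi$ by exactly
$$\|Y_t-Z^\top\phi_t\|_2^2-\frac{\|Y_t-\hat g_t\|_2^2}{1+s_t^2}.$$
The matrix $Z$ may depend on later weights. However, $Z^\top\phi_t=g_t-\Theta^\top r_t$ is determined before the response, and it lies within $\epsilon$ of $g_t$. By the bias–variance decomposition, the conditional expectation of the change is at most
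$$\epsilon^2+\frac{\sigma^2s_t^2}{1+s_t^2}-\frac13\|\hat g_t-g_t\|_2^2.$$
The potential starts at no more than $4\sigma^2n$ and ends nonnegative. Summing its changes and using (14) proves (15). ∎

### A.3 Proof of Theorem 3.2

Apply Lemma A.6 to each action $a$, with $\Theta=L(a)$, $\sigma=1$ and $\mathcal I=\{t:a_t=a\}$. We add a subscript $a$ to the associated quantities. Since $\epsilon^2T\le nK$, summing over actions gives
$$\sum_ts_{t,a_t}^2\le3Kn\Gamma,\qquad\mathbb E\Big[\sum_aG_a+\frac13\sum_t\big(\hat\ell_t(a_t)-\ell_t(a_t)\big)^2\Big]\le Kn\Gamma.\tag{16}$$

*Proof of part (a).* We use the argument of [15]. Fix a round, drop its index, and put $\delta=\hat\ell-\ell$. The sampling rule gives
$$\sum_ap(a)\big(\hat\ell(a)-\hat\ell(a^*)\big)=\frac K\gamma-\frac1{\gamma p(a^*)}.$$
By the arithmetic–geometric mean inequality,
$$-\delta(a)\le\frac1\gamma+\frac\gamma4\delta(a)^2,\qquad\delta(a^*)\le\frac1{\gamma p(a^*)}+\frac\gamma4p(a^*)\delta(a^*)^2.$$
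So the conditional regret of the round is at most $(K+1)/\gamma+\frac\gamma2\sum_ap(a)\delta(a)^2$. By (16), the regret of the phase is at most
$$\frac{(K+1)T}\gamma+\frac32\gamma Kn\Gamma\le3K\sqrt{Tn\Gamma}.$$
Now apply (13). The computation consists of the cone programs of Section 3.1, linear algebra in dimension $O(d+T)$, and a scalar search in each round. ∎

For part (b) we need the implicit-exploration bound of Neu [23], for a comparator chosen in hindsight.

Consider countably many experts $\pi$ with a positive prior $q(\pi)$. Each recommends an action $\pi_t$ before $a_t$ is drawn. Playing $a$ returns $F_t\in[0,1]$ with conditional mean $f_t(a)$. The *master* weights expert $\pi$ in proportion to $q(\pi)\exp(-\eta\sum_{s<t}\hat f_s(\pi_s))$. It draws $a_t$ from the induced distribution $p_t$ and sets
$$\hat f_t(a)=\frac{F_t\mathbf 1\{a_t=a\}}{p_t(a)+\eta}.$$

**Lemma A.7.** *For any expert $\pi^*$, possibly depending on the whole run,*
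$$\mathbb E\sum_t\big(f_t(a_t)-f_t(\pi_t^*)\big)\le\frac2\eta\,\mathbb E\log\frac1{q(\pi^*)}+\frac32\eta KT.$$

*Proof.* The exponential-weights inequality for nonnegative losses gives, on every run,
$$\sum_t\big(\langle p_t,\hat f_t\rangle-\hat f_t(\pi^*_t)\big)\le\frac1\eta\log\frac1{q(\pi^*)}+\frac\eta2\sum_t\langle p_t,\hat f_t^2\rangle.$$
The conditional mean of $\langle p_t,\hat f_t\rangle$ is at least $\langle p_t,f_t\rangle-\eta K$. That of $\langle p_t,\hat f_t^2\rangle$ is at most $K$.

With $x=\eta F_t/p_t(a_t)$, we have $\eta\hat f_t(a_t)\le x/(1+x)\le\log(1+x)$. Hence, for every $a$, the conditional mean of $e^{\eta\hat f_t(a)}$ is at most $1+\eta f_t(a)\le e^{\eta f_t(a)}$. It follows that
$$X=\sum_\pi q(\pi)\exp\Big(\eta\sum_t(\hat f_t-f_t)(\pi_t)\Big)$$
has $\mathbb EX\le1$, and so $\mathbb E\log X\le0$. On every run,
$$\eta\sum_t(\hat f_t-f_t)(\pi_t^*)\le\log X+\log\frac1{q(\pi^*)}.$$
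Adding the bounds proves the lemma. ∎

*Proof of part (b).* We follow the construction of [18], with Lemma A.6 controlling the number of repairs. Let $\kappa=K^{1/4}$.

*The experts.* An expert $\pi$ is a finite list of triples $(t,a,\xi)\in[T]\times[K]\times\{\pm1\}$. Its prior is $q(\pi)=\frac12(4KT)^{-|\pi|}$, and these values sum to one.

Each expert runs its own copy of the $K$ regressors on the learner's data, so the matrices $A_a$ are common to all experts. In round $t$, for each listed triple $(t,a,\xi)$, it performs
$$\hat Z_a\leftarrow\hat Z_a+\xi\kappa A_a^{-1}\phi_t/s_{t,a},\tag{17}$$
skipping the step if $\phi_t=0$. It then recommends a minimizer of $\hat Z_a^\top\phi_t-\kappa s_{t,a}$.

*The master.* Put $\beta_t(a)=\min\{1,2\kappa s_{t,a}\}$. The learner runs the master with
$$F_t=\frac{y_t+1-\beta_t(a_t)}2,\qquad\eta=\sqrt{\frac E{KT}},\qquad E=(1+\sqrt K\,n\Gamma)\log(4KT).$$
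Thus $f_t(a)=(\ell_t(a)+1-\beta_t(a))/2$.

*The comparator.* We define $\pi^*$ along the run. While some action has $|(Z_a-\hat Z_a)^\top\phi_t|>\kappa s_{t,a}$, append and apply (17) with the sign of this error.

Each step reduces the absolute error by $\kappa s_{t,a}$, so the loop terminates. It also decreases $\Psi_a$ by
$$\frac{2\kappa\,|(Z_a-\hat Z_a)^\top\phi_t|}{s_{t,a}}-\kappa^2\ge\kappa^2.$$
The rule uses $Z_a$ only through $Z_a^\top\phi_t$, so these steps are repairs in the sense of Lemma A.6. By (16), $\mathbb E|\pi^*|\le\sqrt K\,n\Gamma$. Therefore $\mathbb E\log(1/q(\pi^*))\le E$.

*The regret.* After its repairs, $\pi^*$ predicts each $\ell_t(a)$ within $\kappa s_{t,a}+\epsilon$. Its optimistic recommendation, together with $\ell_t\in[0,1]$, gives
$$\ell_t(\pi_t^*)-\beta_t(\pi_t^*)\le\ell_t(a_t^*)+2\epsilon.$$
Consequently,
$$\ell_t(a_t)-\ell_t(a_t^*)\le2\big(f_t(a_t)-f_t(\pi_t^*)\big)+\beta_t(a_t)+2\epsilon.$$
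By Lemma A.7, (16) and Cauchy–Schwarz, the regret of the phase is at most
$$7\sqrt{KTE}+2\kappa\sqrt{3TKn\Gamma}+2\sqrt{nKT}\le C\,K^{3/4}\sqrt{Tn}\,\log T.$$
Applying (13) completes the proof. ∎

### A.4 Proof of Theorem 3.3

Given distinct weights $b_1,\dots,b_n$, call a schedule *balanced* in either of two cases: it is i.i.d. uniform on these weights, or it is deterministic and uses each at most $\lceil T/n\rceil$ times. Conditionally on $w_t=b_j$, the expected number of earlier occurrences of $b_j$ is then at most $T/n$. The learner may be told the schedule in advance.

The following is the testing argument of [3], applied at each weight.

**Lemma A.8.** *Let $0<\Delta\le\min\{1/4,\sqrt{nK/(32T)}\}$. For $J\in[K]^n$, let action $a$ at weight $b_j$ return a Bernoulli variable with mean $\frac12-\Delta\mathbf 1\{a=J_j\}$. Under a balanced schedule, the regret averaged over uniform $J$ is at least $\Delta T/4$.*

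*Proof.* Fix $t$, $j$ and the coordinates of $J$ other than $J_j$. Condition on $w_t=b_j$. Let $P_a$ be the law of the schedule and the interaction up to $a_t$ when $J_j=a$. Let $P_0$ be the law when all means at $b_j$ equal $1/2$.

Since $\operatorname{kl}(\frac12,\frac12-\Delta)\le4\Delta^2$, the chain rule gives $\sum_a\mathrm{KL}(P_0,P_a)\le4\Delta^2T/n$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_aP_a(a_t=a)\le\frac1K+\sqrt{\frac{2\Delta^2T}{nK}}\le\frac34.$$
Each round therefore costs at least $\Delta/4$ on average. ∎

*Proof of part (a).* Take $n$ weights in $W$ that are $\alpha$-independent, and set $\Delta=\frac16\min\{\alpha,\sqrt{nK/T}\}$.

By (1), for each $J$ and $a$ there is $l_a$ with $\|l_a\|_\infty\le1/6$ and $b_j^\top l_a=-\Delta\mathbf 1\{a=J_j\}$ for all $j$. The loss vectors $L(a)=\frac12\mathbf 1+l_a$ thus realize every environment of Lemma A.8. Some environment has regret at least
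$$\frac{\Delta T}4=\frac1{24}\sqrt{KT\min\{n,\alpha^2T/K\}}.$$
Take the supremum over $n$ and $\alpha$. ∎

*Proof of part (b).* Let $n=\lceil\sqrt T\rceil$, and index the sub-objectives by $\omega\in\{\pm1\}^n$. The weights $b_j(\omega)=(1+\omega_j/2)/d$ have logits $\pm\frac12\log3$, so they belong to $W_d^{\rm sm}$. By symmetry and Khintchine's inequality,
$$\Big\|\sum_jz_jb_j\Big\|_1=\mathbb E_\omega\Big|\sum_jz_j+\frac12\sum_jz_j\omega_j\Big|\ge\frac12\mathbb E_\omega\Big|\sum_jz_j\omega_j\Big|\ge\frac14\|z\|_2.$$
Comparing support functions, the set $\{(b_j^\top l)_j:\|l\|_\infty\le\frac12\}$ contains the Euclidean ball of radius $1/8$.

Set $\Delta=\sqrt{K/(128n)}$, which satisfies the condition of Lemma A.8. Since $\Delta\sqrt{2n/K}=1/8$, environment $J$ is realizable whenever every action occurs at most $2n/K$ times in $J$. By Chernoff's bound, this fails with probability at most $Ke^{-n/(3K)}\le1/8$.

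No environment has regret above $\Delta T$. Hence some realizable environment has regret at least $\Delta T/8\ge c\sqrt K\,T^{3/4}$. The second inequality of part (b) follows from (8). ∎

### A.5 Proof of Theorem 3.4

*Upper bound.* Let $\mathcal I$ be the set of exploration rounds. On these rounds $\mathbb E a_t=0$ and $\mathbb E a_ta_t^\top=I/m$. So $Y_t=my_ta_t$ has conditional mean $g_t$ and norm at most $m$.

Put $\delta_t=\|\hat g_t-g_t\|_2$. Since $\epsilon^2T\le nm^2$, Lemma A.6 with $\sigma=m$ gives
$$\mathbb E\sum_tp_t\delta_t^2\le3m^2n\Gamma.$$

An exploration round has expected regret $\|g_t\|_2\le\|\hat g_t\|_2+\delta_t$. A greedy round, which occurs only if $\hat g_t\ne0$, has regret
$$\|g_t\|_2-\frac{g_t^\top\hat g_t}{\|\hat g_t\|_2}\le\frac{\delta_t^2}{2\|\hat g_t\|_2}.$$
Using $p_t\|\hat g_t\|_2=(1-p_t)\eta$, the conditional regret of round $t$ is at most
$$(1-p_t)\eta+p_t\delta_t+\frac{p_t\delta_t^2}{2\eta}\le\eta+\frac{p_t\delta_t^2}\eta.$$
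The regret of the phase is thus at most $\eta T+3m^2n\Gamma/\eta=4m\sqrt{Tn\Gamma}$. Now apply (13). The running time is polynomial for the same reasons as in Theorem 3.2(a).

*Lower bound.* We apply the hypercube argument for linear bandits [19, Chapter 24] at each weight. Take $n$ weights $b_j\in W$ that are $\alpha$-independent, use a balanced schedule, and set
$$\Delta=\tfrac17\min\{\alpha,\ m\sqrt{n/T}\}.$$

Let $\xi_1,\dots,\xi_n$ be independent and uniform in $\{\pm1\}^m$. Applying (1) to each column gives a matrix $\Theta$ with
$$\Theta^\top b_j=\frac{\Delta\xi_j}{\sqrt m},\qquad|\Theta_{ik}|\le\frac{\Delta}{\alpha\sqrt m}.$$
Its rows have norm at most $1/7$, so $L(a)=\frac12\mathbf 1+\Theta a$ satisfies (7). We use Bernoulli feedback, whose means lie in $[1/4,3/4]$.

At weight $b_j$, the regret of action $a$ is
$$\Delta\Big(1+\frac{\xi_j^\top a}{\sqrt m}\Big)\ge\frac\Delta2\Big\|a+\frac{\xi_j}{\sqrt m}\Big\|_2^2\ge\frac\Delta{2m}\,\big|\{k:\xi_{j,k}a_k\ge0\}\big|.\tag{18}$$

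Fix $t$ and condition on $w_t=b_j$. Let $P_\xi$ be the law of the schedule and the interaction up to $a_t$. Let $\xi^{(k)}$ be $\xi$ with the sign $\xi_{j,k}$ flipped. The flip changes the mean only at weight $b_j$, and changes it there by $2\Delta|a_k|/\sqrt m$.

For $x,x'\in[1/4,3/4]$ we have $\operatorname{kl}(x,x')\le\frac{16}3(x-x')^2$. The chain rule and $\|a_s\|_2\le1$ therefore give
$$\frac1m\sum_k\mathrm{KL}(P_\xi,P_{\xi^{(k)}})\le\frac{64\Delta^2T}{3m^2n}\le\frac12.$$
By the inequalities of Pinsker and Jensen, the total variation distance averaged over $k$ is at most $1/2$.

The events $\{a_{t,k}\ge0\}$ and $\{a_{t,k}\le0\}$ cover all outcomes. So the probability that $\xi_{j,k}a_{t,k}\ge0$, averaged over $\xi$ and $k$, is at least $1/4$. By (18), the average regret is at least
$$\frac{\Delta T}8=\frac m{56}\sqrt{T\min\{n,\alpha^2T/m^2\}}.$$
Taking the supremum over $n$ and $\alpha$ completes the proof. ∎
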